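# A SHORT PROOF OF THE CONVERGENCE OF WEIGHTED EMPIRICAL PROCESSES OF MIXING rv's

Claude

*Autonomous unpublished manuscript*

Withers' theorem on weighted empirical processes of strongly mixing arrays on $[0,1]$ is deduced from one estimate for characteristic functions. We keep his assumptions of bounded normalised weights, convergent covariances and an asymptotically equicontinuous average cdf. Of the others we need only that $\sum_j\alpha_N(j)^{1-b}$ is bounded, and $b$ may lie anywhere in $(0,1)$. His theorems for $\phi$-mixing and $\psi$-mixing arrays follow by the same argument.

**1. Introduction.** We give a short proof of the main result of Withers [11], his Theorem 3. The present section fixes notation and proves a covariance inequality. Section 2 approximates several sums of mixing random variables (rv's) by normal rv's, with a *total* error that does not depend on the number of sums. Section 3 applies this to the increments of the empirical process over the cells of a partition. A union bound can then be taken as though the increments were normal, so the estimate that gives the finite-dimensional limits also gives tightness. No fourth-moment, Rosenthal or Fuk–Nagaev inequality, no coupling, and no earlier limit theorem for dependent rv's is needed.

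For each $N\ge1$ we are given rv's $X_1,\dots,X_n$, where $n=n_N$. Dependence on $N$ is usually not shown. Write $\mathcal M_{i,j}=\sigma(X_i,\dots,X_j)$. For $1\le j<n$ let $\alpha_N(j),\phi_N(j),\psi_N(j)$ be the least numbers such that $|P(AB)-P(A)P(B)|$ is at most

$$\alpha_N(j),\qquad \phi_N(j)P(A),\qquad \psi_N(j)P(A)P(B),$$

respectively, whenever $A\in\mathcal M_{1,i}$, $B\in\mathcal M_{i+j,n}$ and $1\le i\le n-j$. Put $\alpha_N(0)=\phi_N(0)=1$. These coefficients are nonincreasing in $j$, with $\alpha_N\le\phi_N\le1$ and $\phi_N\le\psi_N$. In [11] the same symbols denote arbitrary upper bounds, and the hypotheses made there pass to the least ones.

For complex rv's we write $\operatorname{Cov}(A,B)=EAB-EA\,EB$.

**LEMMA 1.** *Let $1\le i\le j\le n$. Let $A_1,\dots,A_m$ be $\mathcal M_{1,i}$-measurable and $B_1,\dots,B_m$ be $\mathcal M_{j,n}$-measurable complex rv's, with $\sum_k|A_k|\le a$ and $\sum_k|B_k|\le a$ for a constant $a$. Then*

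$$\sum_k|\operatorname{Cov}(A_k,B_k)|\le16a^2\alpha_N(j-i).$$

PROOF. For real $A,B$ bounded by $a$,

$$\operatorname{Cov}(A,B)=\int_{-a}^a\int_{-a}^a\{P(A>s,B>t)-P(A>s)P(B>t)\}\,ds\,dt .$$

Separating real and imaginary parts gives the case $m=1$. In general, multiply each $A_k$ by a constant of modulus one so that $\operatorname{Cov}(A_k,B_k)\ge0$. The sum of these covariances is the average of $\operatorname{Cov}(\sum_k s_kA_k,\sum_k s_kB_k)$ over all signs $s_k=\pm1$, and the case $m=1$ bounds each term of the average. ∎

NOTE 1. The case $m=1$ is classical; see Ibragimov [4]. Averaging over signs is the device used by Rio [7] to bound the sum of the variances of an empirical measure over a partition.

**2. A C.L.T. for many sums at once.** Write $\iota=\sqrt{-1}$ and, with $p$ ranging over integers,

$$\varepsilon_N=\min_{1\le p\le n}\ \sum_{j=0}^{n-1}\alpha_N(j)\{\min(1,j/p)+pn^{-1/2}\}.\tag{1}$$

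**THEOREM 1.** *For $1\le i\le n$ and $1\le k\le m$ let $Y_{ik}$ be a real $\sigma(X_i)$-measurable rv with mean zero. Suppose that for a constant $M\ge1$*

$$\sum_k|Y_{ik}|\le Mn^{-1/2},\qquad 1\le i\le n.\tag{2}$$

*Let $S_k=\sum_iY_{ik}$ and $v_k=ES_k^2$. Then for all real $u$*

$$\sum_k\big|Ee^{\iota uS_k}-e^{-u^2v_k/2}\big|\le32M^3(u^2+|u|^3)\,\varepsilon_N.\tag{3}$$

PROOF. By scaling we may take $M=1$. Fix $p$, and put $\rho=\sum_j\min(1,j/p)\alpha_N(j)$ and $e(y)=e^{\iota uy}$. Cut $\{1,\dots,n\}$ into consecutive blocks of length $p$, the last possibly shorter, with no gaps between them. Let $T_{sk}$ be the sum of $Y_{ik}$ over the $s$th block, and let $v_k^*=\sum_sET_{sk}^2$.

If $\{a+1,\dots,a'\}$ is a block other than the first, telescoping gives

$$e(Y_{1k}+\dots+Y_{ak})=1+\sum_{i\le a}A_{ik},\qquad A_{ik}=(e(Y_{ik})-1)\prod_{h<i}e(Y_{hk}),$$

$$e(Y_{a+1,k}+\dots+Y_{a'k})=1+\sum_{a<j\le a'}B_{jk},\qquad B_{jk}=(e(Y_{jk})-1)\prod_{j<h\le a'}e(Y_{hk}).$$

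Here $A_{ik}$ is $\mathcal M_{1,i}$-measurable and $B_{jk}$ is $\mathcal M_{j,n}$-measurable. By (2), both $\sum_k|A_{ik}|$ and $\sum_k|B_{jk}|$ are at most $|u|n^{-1/2}$. At most $\min(h,p)$ of the pairs $(i,j)$ have $j-i=h$. So by Lemma 1 the modulus of the covariance of the two left-hand sides, summed over $k$, is at most $16u^2p\rho/n$. Splitting off the blocks one at a time, starting from the last, takes fewer than $n/p$ steps and yields

$$\sum_k\Big|Ee(S_k)-\prod_sEe(T_{sk})\Big|\le16u^2\rho.\tag{4}$$

Dividing (4) by $u^2$ and letting $u\to0$ gives $\sum_k|v_k-v_k^*|\le32\rho$, whence

$$\sum_k\big|e^{-u^2v_k^*/2}-e^{-u^2v_k/2}\big|\le16u^2\rho.\tag{5}$$

Finally, each block sum $T$ satisfies $|T|\le pn^{-1/2}$. Comparing it by Taylor's formula with a normal rv of the same mean and variance,

$$\big|Ee(T)-e^{-u^2ET^2/2}\big|\le\tfrac16|u|^3\{E|T|^3+2(ET^2)^{3/2}\}\le\tfrac12|u|^3pn^{-1/2}ET^2 .$$

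By Lemma 1, $\sum_kv_k^*\le16n^{-1}\sum_{i,j}\alpha_N(|i-j|)\le32\sum_j\alpha_N(j)$. Therefore

$$\sum_k\Big|\prod_sEe(T_{sk})-e^{-u^2v_k^*/2}\Big|\le16|u|^3pn^{-1/2}\sum_j\alpha_N(j).\tag{6}$$

Add (4), (5) and (6), and minimise over $p$. ∎

NOTE 2. Blocking without gaps, by an inequality of the type (4) with $m=1$, is Newman's method for associated rv's [5]; see also [1]. Telescoping before applying a mixing inequality is familiar from Rio's treatment of the Lindeberg method [6]. The point of combining these ideas with Lemma 1 is that (3) is free of $m$.

**COROLLARY 1.** *There is an absolute constant $C$ such that, in the setting of Theorem 1, if $0<x\le1$, $v>0$ and $\max_kv_k\le v$, then*

$$\sum_kP(|S_k|>2x)\le2me^{-x^2/(2v)}+CM^3x^{-3}\varepsilon_N .$$

PROOF. Fix a $C^\infty$ function $f$ with $0\le f\le1$, equal to $1$ on $[-1,1]$ and to $0$ off $[-2,2]$. Then $f(y)=\int e^{\iota uy}\hat f(u)\,du$ with $\hat f$ rapidly decreasing. If $G_k$ is normal with mean zero and variance $v_k$,

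$$\begin{aligned}P(|S_k|>2x)-P(|G_k|>x)&\le Ef(G_k/x)-Ef(S_k/x)\\&\le\int\big|Ee^{\iota uG_k/x}-Ee^{\iota uS_k/x}\big|\,|\hat f(u)|\,du .\end{aligned}$$

Sum over $k$, and use (3) and $P(|G_k|>x)\le2e^{-x^2/(2v)}$. ∎

**3. Empirical processes.** From now on $n\to\infty$ as $N\to\infty$, and $X_i$ takes values in $[0,1]$ and has cdf $F_i$. Given real weights $C_{iN}$ with $\sigma_N^2=n^{-1}\sum_iC_{iN}^2>0$, put $c_i=C_{iN}/\sigma_N$ and

$$g_N(t)=n^{-1}\sum_ic_i^2F_i(t),\qquad L_N(t)=n^{-1/2}\sum_ic_i\{I(X_i\le t)-F_i(t)\}.$$

Thus $g_N$ is a cdf; it is the $g_{N2}$ of [11]. For a function $f$ on $[0,1]$ let $w(f,\delta)=\sup_{|s-t|\le\delta}|f(s)-f(t)|$.

We use the standard criterion for convergence in the Skorokhod space $D=D[0,1]$ (Theorems 15.1 and 15.5 of [2]). If the finite-dimensional distributions of random elements $Z_N$ of $D$ converge weakly, and

$$\lim_{\delta\to0}\limsup_{N\to\infty}P(w(Z_N,\delta)>\eta)=0\quad\text{for all }\eta>0,\tag{7}$$

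then $Z_N$ converges in law to a process with continuous paths and the limiting finite-dimensional distributions.

**THEOREM 2.** *Suppose that, for finite constants $k_0,k_2$ and some $b\in(0,1)$,*

$$\max_i|c_i|\le k_0,\qquad N\ge1,\tag{8}$$

$$EL_N(s)L_N(t)\to K(s,t),\qquad 0\le s,t\le1,\tag{9}$$

$$\lim_{\delta\to0}\limsup_{N\to\infty}w(g_N,\delta)=0,\tag{10}$$

$$\sum_{j=0}^{n-1}\alpha_N(j)^{1-b}\le k_2,\qquad N\ge1.\tag{11}$$

*Then $L_N$ converges in law in $D$ to a zero-mean Gaussian process with covariance $K$ and continuous paths.*

NOTE 3. This contains Theorem 3 of [11], whose conditions (16), (12), (13), (18) are our (8)–(11). That theorem also requires $b>\frac12$, a growth bound on $\sum_j(j+1)^2\alpha_N(j)^{1-b}$, and that $n^{-1}\sum_i|c_i|F_i$ be continuous and strictly increasing. Its proof uses a C.L.T. with large and small blocks, fourth-moment bounds for both block sums and increments, and Billingsley's maximal inequality.

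NOTE 4. For unweighted stationary sequences with continuous cdf, Shao and Yu [10] weakened the mixing rate by means of a Rosenthal inequality. Rio ([7], Chapter 7) reached $\alpha(j)=O(j^{-a})$ for any $a>1$, a rate which (11) also admits. Rio's proof is the closest to ours, and we use the same classical dyadic decomposition. He takes the finite-dimensional limits from a separate C.L.T. For tightness he groups the cells, symmetrises within each group, and applies a Fuk–Nagaev inequality obtained by coupling. Section 2 replaces all of these steps. Recent results for general classes of functions [3], [9] rest on bracketing and inequalities for higher moments.

PROOF OF THEOREM 2. (i) *Finite-dimensional distributions.* By monotonicity $j\alpha_N(j)\le\sum_h\alpha_N(h)\le k_2$, so

$$\min(1,j/p)\,\alpha_N(j)\le(j/p)^b\alpha_N(j)\le(k_2/p)^b\alpha_N(j)^{1-b}.$$

Taking $p=\lceil n^{1/4}\rceil$ in (1) gives $\varepsilon_N=O(n^{-b/4})$. Apply Theorem 1, with $m=1$, to any fixed linear combination of values of $L_N$. By (9) it has the required normal limit, which may be degenerate. It remains to prove (7) for $L_N$.

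(ii) *Change of scale.* Let $\xi_1,\dots,\xi_n$ be independent uniform rv's on $[0,1]$, independent of the $X_i$, and put

$$U_i=g_N(X_i-)+\xi_i\{g_N(X_i)-g_N(X_i-)\},$$

where $g_N(0-)=0$. The mixing coefficients of $\{U_i\}$ are no larger than those of $\{X_i\}$: apply the defining inequalities with the $\xi_i$ held fixed, and integrate, noting that past and future involve different $\xi_i$.

This transformation makes an rv $X$ with cdf $g_N$ uniform (cf. [8]). Indeed, if $X=g_N^{-1}(V)$ with $V$ uniform, then given $X$ the rv $V$ is uniform on $[g_N(X-),g_N(X)]$. Since $g_N$ is a mixture of the $F_i$, for every interval $J\subset[0,1]$ we have

$$n^{-1}\sum_ic_i^2\pi_i=|J|,\qquad\text{where }\pi_i=P(U_i\in J).$$

In particular $U_i$ has no atoms if $c_i\ne0$. Now $X_i\le t$ implies $U_i\le g_N(t)$, and $X_i>t$ implies $U_i\ge g_N(t)$. Hence $L_N(t)=W_N(g_N(t))$ a.s., where

$$W_N(t)=n^{-1/2}\sum_ic_i\{I(U_i\le t)-P(U_i\le t)\}.$$

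By right continuity this holds a.s. for all $t$ at once. So by (10) it is enough to prove (7) for $W_N$. Treating the positive and negative parts of the $c_i$ separately, with the same $U_i$, we may assume

$$0\le c_i\le k_0,\qquad n^{-1}\sum_ic_i^2\le1,\qquad n^{-1}\sum_ic_i^2\pi_i\le|J|.\tag{12}$$

(iii) *The union bound.* For $J=(s,t]$ write $W_N(J)=W_N(t)-W_N(s)$. The covariance $\gamma_{ij}$ of $I(U_i\in J)$ and $I(U_j\in J)$ satisfies

$$|\gamma_{ij}|\le\min\{\pi_i,\alpha_N(|i-j|)\}\le\pi_i^b\,\alpha_N(|i-j|)^{1-b}.$$

Using $2c_ic_j\le c_i^2+c_j^2$, then (11), then (12) and Hölder's inequality,

$$EW_N(J)^2\le n^{-1}\sum_{i,j}c_i^2|\gamma_{ij}|\le2k_2n^{-1}\sum_ic_i^2\pi_i^b\le2k_2|J|^b.\tag{13}$$

Let $\mathcal J_l$, $l\ge1$, be the partition of $(0,1]$ into intervals $(s,s+2^{-l}]$. All that we need from (i) and (13) is that, for some $\kappa>0$ independent of $N$ and $l$,

$$\varepsilon_N\log^7n\to0,\qquad \max_{J\in\mathcal J_l}EW_N(J)^2\le\kappa l^{-6}.\tag{14}$$

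The cells of $\mathcal J_l$ are disjoint, so the sums $W_N(J)$, $J\in\mathcal J_l$, satisfy (2) with $M=2k_0$. Let $R=\lceil2\log_2n\rceil$ and $1\le r\le R$. By Corollary 1 for $\{U_i\}$, with $x=l^{-2}$, the event

$$\Omega_r=\{|W_N(J)|\le2l^{-2}\ \text{ for all }J\in\mathcal J_l,\ r\le l\le R\}$$

satisfies

$$P(\Omega_r^c)\le\sum_{l\ge r}2^{l+1}e^{-l^2/(2\kappa)}+C(2k_0)^3R^7\varepsilon_N .$$

This tends to zero as $N\to\infty$ and then $r\to\infty$.

(iv) *The modulus of continuity on $\Omega_r$.* If $t\in J=(s,s+2^{-R}]\in\mathcal J_R$, then since $c_i\ge0$,

$$-\Delta\le W_N(t)-W_N(s)\le W_N(J)+\Delta,\qquad\text{where }\Delta=n^{-1/2}\sum_ic_i\pi_i.$$

By (12) and the Cauchy–Schwarz inequality, $\Delta\le(n|J|)^{1/2}\le n^{-1/2}$. For $t\in[0,1]$ put $t_l=2^{-l}\lfloor2^lt\rfloor$. Each interval $(t_{l-1},t_l]$ is empty or belongs to $\mathcal J_l$, so on $\Omega_r$

$$|W_N(t)-W_N(t_r)|\le\sum_{r<l\le R}2l^{-2}+2R^{-2}+n^{-1/2}\le4/r+n^{-1/2}.$$

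If $|s-t|\le2^{-r}$, then $s_r$ and $t_r$ are equal or are the ends of a cell of $\mathcal J_r$. Thus $w(W_N,2^{-r})\le10/r+2n^{-1/2}$ on $\Omega_r$, which proves (7). ∎

**THEOREM 3.** *Assume (8), (9) and (10). The conclusion of Theorem 2 also holds under either of the following conditions, with constants independent of $N$.*

(a) *$\sum_0^{n-1}\phi_N(j)\le k_2$ and $\sum_0^{n-1}j\phi_N(j)\le k_3n^\theta$, where $0\le\theta<\frac12$.*

(b) *$\sum_0^{n-1}\alpha_N(j)\log^8(j+3)\le k_2$.*

PROOF. The preceding proof needs only (14) in place of (11), so we verify (14), assuming (12). In both cases $\sum_j\alpha_N(j)\le k_2$.

(a) Taking $p=\lceil n^{(1+2\theta)/4}\rceil$ gives $\varepsilon_N=O(n^{(2\theta-1)/4})$. For $i\le j$ we have $|\gamma_{ij}|\le\phi_N(j-i)\pi_i$, so

$$EW_N(J)^2\le2k_0k_2n^{-1}\sum_ic_i\pi_i\le2k_0k_2|J|^{1/2}.$$

(b) For $q>1$ we have $\sum_{j\ge q}\alpha_N(j)\le k_2(\log q)^{-8}$. Taking $p=\lceil n^{1/4}\rceil$ and splitting the sum in (1) at $q=n^{1/8}$ gives $\varepsilon_N=O((\log n)^{-8})$. In the first inequality of (13), bound $|\gamma_{ij}|$ by $\pi_i$ when $|i-j|<q$ and by $\alpha_N(|i-j|)$ otherwise. This gives

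$$EW_N(J)^2\le2(q+1)|J|+2k_2(\log q)^{-8},$$

which is $O(l^{-8})$ for $J\in\mathcal J_l$ and $q=2^{l/2}$. ∎

NOTE 5. Case (a) contains Theorems 4 and 5 of [11]. The first assumes $\sum_j\phi_N(j)\le k_2$ and $\sum_j(j+1)^2\phi_N(j)=O(n^d)$ with $d<1$, so the Cauchy–Schwarz inequality gives (a) with $\theta=d/2$. The second assumes that $\sum_{j\ge1}j\psi_N(j)$ is bounded, which gives (a) with $\theta=0$. Case (b) admits rates such as $\alpha(j)=O(j^{-1}(\log j)^{-10})$, slower than the powers in Note 4. The exponent 8 has not been optimised.
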